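# Emphatic TD Is Gradient Descent up to a Bounded Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emphatic weightings stabilize off-policy temporal difference learning with linear features, and learned emphases have been used to train deep networks. With a nonlinear approximator, however, even the exact expected emphasis can diverge. We ask how far a weighting must depart from it to stabilize every smooth architecture at once. We multiply the expected $n$-step emphasis by a factor in $[1,\kappa]$ that depends on the state and the current value estimates. The factor can be chosen so that the mean semi-gradient update is exactly gradient descent on a smooth convex loss of the true value error. This holds in every finite MDP, for any policy mismatch, as soon as
$$\kappa>\Big(\frac{1+\gamma^{n/2}}{1-\gamma^{n/2}}\Big)^2 .$$
The threshold is exact. Below it, there is a one-parameter approximator that can represent the true values and yet diverges under every choice of factors. On-policy, the exact threshold has $\gamma^n$ in place of $\gamma^{n/2}$. The factors are defined from the model, and we do not address how to learn them from samples.

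---

Temporal difference (TD) learning is in general not gradient descent on any objective (Barnard, 1993). With linear features it need not be, since convergence only requires a positive definite update matrix. Emphatic weightings provide one under arbitrary off-policy sampling (Sutton et al., 2016; Jiang et al., 2021a).

Jiang et al. (2021b) replaced the emphatic trace by a learned prediction of its expectation. They ran the resulting algorithm, X-ETD($n$), with deep networks, but its guarantees are for linear values. A more accurate prediction cannot close this gap. On-policy the expected emphasis is constant, and on-policy TD can diverge with a nonlinear approximator (Tsitsiklis and Van Roy, 1997). The known case in which every architecture is safe is that of a reversible chain, where TD is a gradient method (Ollivier, 2018). For most other chains a divergent architecture exists (Brandfonbrener and Bruna, 2020).

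Once the emphasis is the output of a model, however, it is free to depend on the current value estimates. Is there an emphasis of this kind that makes TD stable for all architectures, and how close to the expected emphasis can it be?

This paper provides 1) an explicit emphasis under which off-policy TD($n$) is a subgradient method on a convex loss; 2) a proof that every emphasis with a positive definite key matrix is within a bounded factor of one that gives smooth gradient descent; 3) stability and convergence guarantees for arbitrary smooth approximators; and 4) a counterexample showing that the factor cannot be reduced. For the expected emphasis the factor depends on $\gamma^n$ alone. It does not depend on the number of states, the mixing time or the importance sampling ratios.

## 1 Background

Functions of the state are treated as vectors. For a positive vector $m$ we write $\langle x,y\rangle_m=\sum_s m_sx_sy_s$, with norm $\|x\|_m$ and diagonal matrix $\mathbf D_m$. The positive and negative parts of a number are $a^+,a^-\ge0$.

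### 1.1 Problem setup

We evaluate a target policy $\pi$ in a finite MDP with discount $\gamma\in(0,1)$, using data from a behavior policy $\mu$. The target transition matrix is $\mathbf P_\pi$ and the true value function is $v_\pi$.

**Assumption 1.** (Ergodicity and coverage) *The behavior chain is ergodic, with stationary distribution $d_\mu$, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.*

Replay is modelled by the i.i.d. setting of Jiang et al. (2021b). At step $k$ the learner draws an independent sequence $(S_0^k,A_0^k,R_1^k,\dots,S_n^k)$ that starts from $d_\mu$ and follows $\mu$. We write $\rho_i^k=\pi(A_i^k|S_i^k)/\mu(A_i^k|S_i^k)$ and
$$\bar\gamma\doteq\gamma^n,\qquad \mathbf M\doteq\bar\gamma\,\mathbf P_\pi^n,\qquad e(x)\doteq(\mathbf I-\mathbf M)x .$$
When $x=v-v_\pi$ is the error of an estimate $v$, the vector $e(x)$ is $v$ minus its expected $n$-step bootstrap target.

**Assumption 2.** (Approximator) *For each $s$, the map $\mathbf w\mapsto v_{\mathbf w}(s)$ has a locally Lipschitz gradient.*

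Both assumptions are in force throughout.

### 1.2 Policy evaluation

**X-ETD($n$).** Given a fixed positive emphasis $f_\theta$, the algorithm moves $\mathbf w$ along $f_\theta(S_0^k)\,\Delta_k\nabla v_{\mathbf w}(S_0^k)$, where
$$\Delta_k\doteq\sum_{j=0}^{n-1}\gamma^j\Big(\prod_{i=0}^{j}\rho_i^k\Big)\big(R^k_{j+1}+\gamma v_{\mathbf w}(S^k_{j+1})-v_{\mathbf w}(S^k_j)\big).$$
We have $\mathbb E[\Delta_k\mid S_0^k=s]=-e_s(v_{\mathbf w}-v_\pi)$. With $m_s\doteq d_\mu(s)f_\theta(s)$, the mean dynamics are therefore
$$\dot{\mathbf w}=-\sum_s m_s\,e_s(v_{\mathbf w}-v_\pi)\,\nabla v_{\mathbf w}(s).\tag{1}$$
The model $f_\theta$ is trained to predict the *expected emphasis* $f$. For $f_\theta=f$, the vector $m$ solves the time-reversed Bellman equation
$$m^\top=d_\mu^\top+m^\top\mathbf M.\tag{2}$$

**Linear stability.** Let
$$q\doteq\max_{x\neq0}\frac{\langle x,\mathbf Mx\rangle_m}{\|x\|_m^2}.$$
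We call $f_\theta$ *linearly stable* if $q<1$. Equivalently, the key matrix $\mathbf D_m(\mathbf I-\mathbf M)$ is positive definite.

The expected emphasis has $q\le\gamma^{n/2}$. Indeed, Jensen's inequality and (2) give $\|\mathbf Mx\|_m^2\le\bar\gamma\sum_s(m^\top\mathbf M)_sx_s^2\le\bar\gamma\|x\|_m^2$, as in Hallak et al. (2015). On-policy, $f\equiv1/(1-\bar\gamma)$ and the same calculation gives $q=\gamma^n$. A sufficiently accurate learned emphasis is also linearly stable (Jiang et al., 2021b).

For (1) to be a gradient flow for all approximators, the key matrix must be symmetric. No fixed emphasis achieves this unless $\mathbf P_\pi^n$ is reversible. **Our problem is to obtain a gradient flow without reversibility, changing only the emphasis, and by as small a factor as possible.**

## 2 Proposal: Modulate the Expected Emphasis

We replace $f_\theta(s)$ by $f_\theta(s)h_s(x)$, where $x=v_{\mathbf w}-v_\pi$ and $h_s(x)>0$. We call $h$ the *modulation*. Since $\mathbf I-\mathbf M$ is invertible, $h$ is equally a function of the expected TD errors. We look for a loss $L$ with
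$$\frac{\partial L}{\partial x_s}(x)=m_s\,h_s(x)\,e_s(x)\qquad\text{for all }s,x.\tag{3}$$
By the chain rule, the modulated version of (1) is then
$$\dot{\mathbf w}=-\nabla J(\mathbf w),\qquad J(\mathbf w)\doteq L(v_{\mathbf w}-v_\pi),\tag{4}$$
whatever the architecture. The update is still a semi-gradient update: it uses one sampled sequence and does not differentiate the bootstrap target.

**An explicit loss.** Take $f_\theta=f$ and consider the weighted absolute Bellman error $\sum_sm_s|e_s(x)|$. By (2), its $s$-th partial derivative has the sign of $e_s(x)$. That derivative does not shrink with $e_s(x)$, so it corresponds to an unbounded emphasis. We repair this by allowing the values a slack $c$ and integrating over all slacks:
$$L_0(x)\doteq\int_0^\infty\ \min_{\|z-x\|_\infty\le c}\ \sum_s d_\mu(s)f(s)\,|e_s(z)|\ dc.\tag{5}$$

**Proposition 1.** (Explicit emphasis) *The loss $L_0$ is convex. Each of its subgradients at $x$ has coordinates $d_\mu(s)\,g_s\,e_s(x)$, where*
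$$\frac1{1+\gamma^n}\le g_s\le\frac{2f(s)-1}{1-\gamma^n}.$$

All proofs are in the supplementary material. The emphasis $g$ comes from a one-parameter family of linear programs, whose data are $f$, the model and the current expected TD errors. On-policy, the ratio of the two bounds is $\big((1+\gamma^n)/(1-\gamma^n)\big)^2$, which Section 3.2 shows is optimal. Off-policy, the lower bound can be far below $f(s)$. The loss $L_0$ also need not be smooth, and it requires the exact $f$.

**Any linearly stable emphasis.** Our main result removes these three restrictions. Define
$$\kappa(q)\doteq\Big(\frac{1+q}{1-q}\Big)^2 .$$

**Theorem 1.** (Gradient descent up to a bounded factor) *Let $f_\theta$ be linearly stable and let $\kappa>\kappa(q)$. There is a convex function $L$, positively homogeneous of degree two and with Lipschitz gradient, that satisfies (3) with $1\le h_s(x)\le\kappa$. Moreover,*
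$$\frac{1-q}2\,\|x\|_m^2\le L(x)\le\frac{\kappa(1+q)}2\,\|x\|_m^2.\tag{6}$$
*In particular, any $\kappa>\kappa(\gamma^{n/2})$ suffices for the expected emphasis, and any $\kappa>\kappa(\gamma^n)$ suffices on-policy.*

We set $h_s(x)=1$ where $e_s(x)=0$. The modulation is invariant under positive scaling of $x$, and $L$ is generally not twice differentiable at $0$. This is why the symmetry of Hessians does not force reversibility.

The proof rests on an inequality for closed paths. Move the error $x$ around a loop and let
$$W^\pm\doteq\sum_sm_s\oint\big(e_s(x)\,\dot x_s\big)^\pm dt.\tag{7}$$
Thus $W^-$ measures the motion of values toward their bootstrap targets, and $W^+$ the motion away from them. A gradient integrates to zero around a loop, so (3) with $h_s\in[1,\kappa]$ requires $W^-\le\kappa W^+$. We prove that every loop satisfies $W^-\le\kappa(q)W^+$, and we build a convex loss from this inequality. Smoothness comes from carrying out the construction for the time-reversed chain and taking a Legendre transform.

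## 3 Modulated Emphatic TD Learning

We now consider the sampled algorithm. A general network can have unbounded derivatives, so we normalize the step size by a scalar. Let $G(\mathbf w)\ge1$ be a locally bounded measurable function that bounds the norm and the Lipschitz constant of each $\nabla v_{\cdot}(s)$ on the unit ball around $\mathbf w$. Put $\nu(\mathbf w)\doteq G(\mathbf w)^2(1+\|v_{\mathbf w}\|_\infty)$. The update is
$$\mathbf w_{k+1}=\mathbf w_k+\frac{\alpha_k}{\nu(\mathbf w_k)}\,f_\theta(S_0^k)\,h_{S_0^k}\,\Delta_k\,\nabla v_{\mathbf w_k}(S_0^k).\tag{8}$$

### 3.1 Convergence

**Assumption 3.** (Learning rates) *The $\alpha_k\ge0$ are deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

**Theorem 2.** (Stability for every architecture) *Use the modulation of Theorem 1.*

*(a) The mean dynamics (4) exist for all $t\ge0$ and satisfy*
$$\|v_{\mathbf w(t)}-v_\pi\|_m\le\kappa^{3/4}\,\|v_{\mathbf w(0)}-v_\pi\|_m .$$

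*(b) Under Assumption 3, almost surely the values $v_{\mathbf w_k}$ generated by (8) stay bounded and $J(\mathbf w_k)$ converges. Almost surely on the event $\sup_kG(\mathbf w_k)<\infty$, we also have $\nabla J(\mathbf w_k)\to0$.*

The last event occurs whenever the parameters stay bounded. It always occurs if the approximator has a bounded Lipschitz gradient and $G$ is taken constant. Convexity of $L$ also controls the quality of the points that can be reached.

**Proposition 2.** (Suboptimality of fixed points) *If $\nabla J(\mathbf w)=0$, then*
$$\|v_{\mathbf w}-v_\pi\|_m\le\kappa^{3/4}\min_{\mathbf u}\|v_{\mathbf w}+\mathbf u^\top\nabla v_{\mathbf w}-v_\pi\|_m .$$
*If $\mathbf w$ minimizes $J$ globally, its error is at most $\kappa^{3/4}\inf_{\mathbf w'}\|v_{\mathbf w'}-v_\pi\|_m$.*

### 3.2 The range cannot be reduced

The modulation of Theorem 1 is chosen without knowing the architecture. One might hope that a narrower range would suffice for a rule that knows the architecture and only has to prevent divergence. It does not.

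**Theorem 3.** (Divergence below the threshold) *Fix $\gamma\in(0,1)$, $n\ge1$ and $1\le\kappa<\kappa(\gamma^{n/2})$. There are a finite MDP with zero rewards, policies satisfying Assumption 1, a real-analytic family $(v_w)_{w\in\mathbb R}$ with $v_0=v_\pi$, and constants $\bar w,\eta>0$ with the following properties.*

*(a) We have $\|v_w\|_\infty\to\infty$ as $w\to\infty$. For every $w\ge\bar w$ and every $h\in[1,\kappa]^{\mathcal S}$, the mean update with emphasis $f(s)h_s$ satisfies $\dot w\ge\eta$.*

*(b) Run (8) with $f_\theta=f$ under Assumption 3, choosing $h\in[1,\kappa]^{\mathcal S}$ before each draw by any rule. Then $w_k\to\infty$ with probability tending to one as $w_0\to\infty$.*

*If $\kappa<\kappa(\gamma^n)$, one can also take $\mu=\pi$.*

Above the threshold, then, each problem has one emphasis that works for all architectures. Below it, some problem has one architecture that defeats all emphases in the range.

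### 3.3 Illustration on a ring

The constant can be read off a small example. Take $p\ge3$ states on a ring, with $(\mathbf Mx)_s=\bar\gamma x_{s+1}$ and indices modulo $p$. Choose amplitudes $a_s>0$ with $r_s\doteq\bar\gamma a_{s+1}/a_s<1$.

Start with $x_j=a_j$ at one state $j$ and $x_s=-a_s$ elsewhere. Raise $x_{j-1}$ to $a_{j-1}$, then lower $x_j$ to $-a_j$. Repeating this $p$ times around the ring closes the loop. Each coordinate flips twice, always toward the sign of its successor. In each flip it travels $(1+r_s)a_s$ toward its bootstrap target and then overshoots by $(1-r_s)a_s$. Hence
$$\kappa W^+-W^-=\sum_sm_sa_s^2\big[\kappa(1-r_s)^2-(1+r_s)^2\big].\tag{9}$$

On-policy, $m$ is uniform. With $a_s=1$, the sum is negative exactly when $\kappa<\kappa(\bar\gamma)$.

Off-policy, let the data concentrate on state $0$, so that $m_s\propto\bar\gamma^s$ for $0\le s<p$. With $a_s=\bar\gamma^{-s/2}$, the weights $m_sa_s^2$ are equal and $r_s=\bar\gamma^{1/2}$ for $s<p-1$. The remaining bracket is at most $\kappa$. So the sum is negative for large $p$ whenever $\kappa<\kappa(\bar\gamma^{1/2})$.

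The threshold falls quickly with $n$. At $\gamma=0.988$ and $n=10$, a setting used by Jiang et al. (2021b), it is about $1100$. It is below $9$ once $\gamma^n<1/4$.

## 4 Related Work

The closest result is that of Ollivier (2018): for a reversible policy, on-policy TD is gradient descent on a quadratic loss of the value error. Theorem 1 removes both reversibility and on-policy sampling, and Theorem 3 determines the worst-case price. Other guarantees for nonlinear semi-gradient TD restrict the approximator. It may be homogeneous or well conditioned (Brandfonbrener and Bruna, 2020), or close to linear (Cai et al., 2019). Gu et al. (2019) tested emphasis empirically on nonlinear counterexamples, and Kolter (2011) optimized the state weighting for given linear features. Residual gradients (Baird, 1995) and nonlinear gradient TD (Maei et al., 2009) change the direction of the update, whereas we only rescale it.

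In game-theoretic terms, $-L$ is an ordinal potential (Monderer and Shapley, 1996) for the game in which each state tries to match its bootstrap target. Bayer et al. (2022) construct best-response potentials for directed network games with weak externalities. Descent of the absolute Bellman error by tabular TD is the subject of arXiv:2612.31756. We do not claim that sign property as new. The new point is that each partial derivative can be made proportional to the TD error within a fixed and optimal factor.

Several tools are borrowed. Formula (5) is modelled on real interpolation between two norms (Bergh and Löfström, 1976). The loop inequality uses truncated variation and the play operator (Krasnosel'skii and Pokrovskii, 1989). Estimating Stieltjes integrals by truncating at many scales follows Łochowski (2015); we need sharp constants and prove the required versions below. Building a potential from a condition on cycles follows Rockafellar (1966). The approximator in Theorem 3 is a spiral, as in Tsitsiklis and Van Roy (1997).

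## 5 Conclusion

The positive definiteness that emphasis provides for linear features also places TD within a bounded reweighting of gradient descent, for every smooth architecture. We found the exact worst-case size of this reweighting, both on-policy and off-policy.

The result is structural. The modulation uses the model and the exact expected TD errors, and the Lipschitz constant of $\nabla L$, unlike $\kappa$, may depend on the MDP. We have not shown how to learn the modulation from replay, nor that the guarantees tolerate errors in it.

## References

- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Barnard, E. (1993). Temporal-difference methods and Markov models. *IEEE Transactions on Systems, Man, and Cybernetics*.
- Bayer, P., Kozics, G., and Szőke, N. G. (2022). Best-response dynamics in directed network games. TSE Working Paper 1290.
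- Bergh, J. and Löfström, J. (1976). *Interpolation Spaces*. Springer.
- Brandfonbrener, D. and Bruna, J. (2020). Geometric insights into the convergence of nonlinear TD learning. *ICLR*.
- Cai, Q., Yang, Z., Lee, J. D., and Wang, Z. (2019). Neural temporal-difference learning converges to global optima. *NeurIPS*.
- Gu, X., Ghiassian, S., and Sutton, R. S. (2019). Should all temporal difference learning use emphasis? arXiv:1903.00194.
- Hallak, A., Tamar, A., and Mannor, S. (2015). Emphatic TD Bellman operator is a contraction. arXiv:1508.03411.
- Jiang, R., Zahavy, T., Xu, Z., White, A., Hessel, M., Blundell, C., and van Hasselt, H. (2021a). Emphatic algorithms for deep reinforcement learning. *ICML*.
- Jiang, R., Zhang, S., Chelu, V., White, A., and van Hasselt, H. (2021b). Learning expected emphatic traces for deep RL. arXiv:2107.05405.
- Kolter, J. Z. (2011). The fixed points of off-policy TD. *NeurIPS*.
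- Krasnosel'skii, M. A. and Pokrovskii, A. V. (1989). *Systems with Hysteresis*. Springer.
- Łochowski, R. M. (2015). A new theorem on the existence of the Riemann–Stieltjes integral and an improved version of the Loéve–Young inequality. *Journal of Inequalities and Applications*.
- Maei, H. R., Szepesvári, C., Bhatnagar, S., Precup, D., Silver, D., and Sutton, R. S. (2009). Convergent temporal-difference learning with arbitrary smooth function approximation. *NeurIPS*.
- Monderer, D. and Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*.
- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*.
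- Sutton, R. S., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*.
- *Tabular TD descends the absolute Bellman error* (2026). arXiv:2612.31756.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*.

---

# Supplementary Material

## A The explicit loss

**Proof of Proposition 1.** Let $K_c(x)$ be the minimum in (5), for $c>0$. It is the infimal convolution of the norm $z\mapsto\sum_sm_s|e_s(z)|$ with the indicator of the cube $[-c,c]^{\mathcal S}$. So it is convex, it is Lipschitz uniformly in $c$, and it vanishes when $c\ge\|x\|_\infty$. Hence $L_0$ is finite and convex.

Let $\ell\in\partial K_c(x)$ and let $z$ attain the minimum. Then $\ell$ is a subgradient of the norm at $z$ and is normal to the cube at $x-z$. The first fact gives
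$$\ell_s=m_s\sigma_s-\sum_{s'}m_{s'}\mathbf M(s',s)\sigma_{s'},$$
where $|\sigma_s|\le1$ and $\sigma_s=\operatorname{sign}e_s(z)$ whenever $e_s(z)\ne0$. By (2), the sum has absolute value at most $m_s-d_\mu(s)$. Thus $|\ell_s|\le2m_s-d_\mu(s)$. If $e_s(z)\neq0$, then $\ell_s$ has the sign of $e_s(z)$ and $|\ell_s|\ge d_\mu(s)$.

If $\ell_s>0$, then $e_s(z)\ge0$, and normality gives $x_s-z_s=c$. Therefore
$$e_s(x)=e_s(z)+e_s(x-z)\ge(1-\bar\gamma)c .$$
Likewise, $\ell_s<0$ implies $e_s(x)\le-(1-\bar\gamma)c$. In the other direction, $e_s(x)>(1+\bar\gamma)c$ implies $e_s(z)>0$ and so $\ell_s\ge d_\mu(s)$.

Suppose that $e_s(x)\ge0$; the other case is symmetric. We have shown that

- $0\le\ell_s\le2m_s-d_\mu(s)$ for every $c$;
- $\ell_s\ge d_\mu(s)$ for $c<e_s(x)/(1+\bar\gamma)$;
- $\ell_s=0$ for $c>e_s(x)/(1-\bar\gamma)$.

The one-sided derivatives of $K_c$ in coordinate $s$ are coordinates of subgradients, so they obey these bounds. By dominated convergence, the one-sided derivatives of $L_0$ lie in
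$$\Big[\frac{d_\mu(s)}{1+\bar\gamma}\,e_s(x),\ \frac{2m_s-d_\mu(s)}{1-\bar\gamma}\,e_s(x)\Big].$$
They bracket the $s$-th coordinate of every subgradient of $L_0$. ∎

## B The loop inequality

A *loop* is a continuous piecewise linear function on the circle $\mathbb R/\mathbb Z$. For a step function $\xi$ on the circle with values in $\{0,1\}$, let $k(\xi)$ be its number of upward jumps. For a real loop $u$ and $c\ge0$, define
$$U_c(u)\doteq\sup_\xi\Big[\oint\xi\,du-c\,k(\xi)\Big],\qquad [u]\doteq\Big(\int_0^\infty U_c(u)\,dc\Big)^{1/2}.$$
The quantity $U_c(u)$ is the upward truncated variation of $u$. It is nonnegative and nonincreasing in $c$. It equals half the total variation at $c=0$ and vanishes for $c\ge\max u-\min u$.

Each $U_c$ is convex, and $U_{\lambda c}(\lambda u)=\lambda U_c(u)$ for $\lambda>0$. So $[\,\cdot\,]^2$ is convex and positively homogeneous of degree two. Its square root is the gauge of a convex set, and is therefore sublinear.

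**Lemma 1.** (Comparison) *For real loops $u,y$ and $b\in\mathbb R$, let*
$$V_b\doteq\oint\mathbf 1\{(u-y)\operatorname{sign}\dot u>b\}\,|\dot u|\,dt .$$
*If $c\ge\max(0,2b)$, then $U_c(u)\le U_{c-2b}(y)+V_b$.*

*Proof.* Fix $\xi$. Cut the circle into finitely many open arcs on each of which $\xi$, $\dot u$ and the indicator in $V_b$ are constant. Call an arc *free* if the indicator is $0$. *Mark* a free arc if either $\dot u>0$ and $\xi=1$ on it, or $\dot u<0$ and $\xi=0$ on it.

On each arc, let $\xi'$ be the value of $\xi$ on the first marked arc at or after it in cyclic order. If no arc is marked, let $\xi'=0$. Apart from repetitions, the values of $\xi'$ form a cyclic subsequence of those of $\xi$, so $k(\xi')\le k(\xi)$.

On marked arcs $\xi'=\xi$. On the other free arcs, $\xi=0$ wherever $u$ rises and $\xi=1$ wherever it falls, so $(\xi-\xi')\dot u\le0$. Hence
$$\oint\xi\,du\le\oint\xi'\,du+V_b .$$
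The function $\xi'$ jumps only at right endpoints of marked arcs. A downward jump ends a free rising arc, so $u-y\le b$ there. An upward jump ends a free falling arc, so $u-y\ge-b$ there. Thus $\oint\xi'\,d(u-y)\le2b\,k(\xi')$. Combining these facts and using $c\ge0$,
$$\oint\xi\,du-c\,k(\xi)\le\oint\xi'\,dy-(c-2b)\,k(\xi')+V_b\le U_{c-2b}(y)+V_b .\qquad∎$$

The next lemma says that a value can oscillate more than its target only by moving away from that target.

**Lemma 2.** (Overshoot) *With $W=\oint((u-y)\dot u)^+dt$, we have $[u]\le[y]+\sqrt{2W}$.*

*Proof.* By Fubini's theorem, $\int_0^\infty V_b\,db=W$. For $\lambda\in(0,1)$, apply Lemma 1 with $b=(1-\lambda)c/2$ and integrate over $c$. This gives
$$[u]^2\le\frac{[y]^2}{\lambda}+\frac{2W}{1-\lambda}.$$
The infimum of the right side over $\lambda$ is $([y]+\sqrt{2W})^2$. ∎

**Lemma 3.** (Area) *For real loops $u,y$, we have $\oint y\,du\le2\,[u]\,[y]$.*

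*Proof.* Fix $\varepsilon>0$ and define the *play* $u'$ of $u$ as follows. Start at a maximum point of $u$ with $u'=\max u-\varepsilon/2$. Keep $u'$ constant except as needed to maintain $|u-u'|\le\varepsilon/2$. Thus $u'$ rises only while $u'=u-\varepsilon/2$ and falls only while $u'=u+\varepsilon/2$.

The function $u'$ never exceeds $\max u-\varepsilon/2$, and after one period the constraint forces it back to that value. So $u'$ is a loop. For the pair $(u',u)$ and $b=-\varepsilon/2$ we have $V_b=0$, and Lemma 1 gives
$$U_c(u')\le U_{c+\varepsilon}(u)\qquad(c\ge0).$$

Let $u_0=u$ and let $u_{j+1}$ be the play of $u_j$. Define $y_j$ from $y$ in the same way. The total variation of $u_j$ is $2U_0(u_j)\le2U_{j\varepsilon}(u)$, which is zero for large $j$. Integration by parts gives
$$\begin{aligned}\oint y_j\,du_j-\oint y_{j+1}\,du_{j+1}&=\oint(y_j-y_{j+1})\,du_j-\oint(u_j-u_{j+1})\,dy_{j+1}\\&\le\varepsilon\,U_{j\varepsilon}(u)+\varepsilon\,U_{(j+1)\varepsilon}(y).\end{aligned}$$
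Summing over $j\ge0$ yields $\oint y\,du\le\varepsilon U_0(u)+[u]^2+[y]^2$. Let $\varepsilon\to0$. Finally, replace $(u,y)$ by $(\lambda u,y/\lambda)$ and optimize over $\lambda>0$. ∎

**Lemma 4.** (Loop inequality) *Let $\mathbf M$ be any entrywise nonnegative matrix and $m$ any positive vector with $q<1$. Every loop $x$ in $\mathbb R^{\mathcal S}$ satisfies $W^-\le\kappa(q)\,W^+$.*

*Proof.* Put $y=\mathbf Mx$, $a_s=[x_s]$ and $W_s^+=\oint((x_s-y_s)\dot x_s)^+dt$. Sublinearity and $\mathbf M\ge0$ give $[y_s]\le(\mathbf Ma)_s$. Since $\oint x_s\,dx_s=0$, Lemma 3 yields
$$W^--W^+=\sum_sm_s\oint y_s\,dx_s\le2\langle a,\mathbf Ma\rangle_m\le2q\|a\|_m^2 .$$
Lemma 2 gives $a_s-(\mathbf Ma)_s\le(2W_s^+)^{1/2}$. Multiply by $m_sa_s$, sum, and apply the Cauchy–Schwarz inequality:
$$(1-q)\|a\|_m^2\le\|a\|_m\sqrt{2W^+}.$$
Therefore $W^-\le\big(1+4q/(1-q)^2\big)W^+=\kappa(q)W^+$. ∎

## C Construction of the loss

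For a given $\kappa\ge1$, define the set of admissible gradients and its support function:
$$B(x)\doteq\{(m_sh_se_s(x))_s:\ h\in[1,\kappa]^{\mathcal S}\},$$
$$H(x,u)\doteq\max_{\ell\in B(x)}\ell^\top u=\sum_sm_s\big[\kappa\,(e_s(x)u_s)^+-(e_s(x)u_s)^-\big].$$
The *cost* of a path is $\int H(x,\dot x)\,dt$. The cost of a loop is $\kappa W^+-W^-$.

**Lemma 5.** (A convex potential) *In the setting of Lemma 4, take $\kappa=\kappa(q)$. There is a finite convex function $L_1$, positively homogeneous of degree two, with $\partial L_1(x)\subseteq B(x)$ for all $x$.*

*Proof.* Let $\Lambda(x)$ be the infimum of the costs of piecewise linear paths from $0$ to $x$. Closing such a path by a segment gives a loop, whose cost is nonnegative by Lemma 4. So $\Lambda$ is finite. Scaling paths shows that it is positively homogeneous of degree two. Appending segments shows that it is locally Lipschitz and that
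$$\Lambda(x+tu)\le\Lambda(x)+tH(x,u)+O(t^2)\qquad(t\downarrow0).\tag{10}$$

We first bound $\Lambda$ from below. Let $\lambda$ be its minimum on the sphere $\|x\|_m=1$, attained at $x$, and write $e=e(x)$. Since $H(x,-e)=-\|e\|_m^2$,
$$\lambda\|x-te\|_m^2\le\Lambda(x-te)\le\lambda-t\|e\|_m^2+O(t^2).$$
The first-order terms give $2\lambda\langle x,e\rangle_m\ge\|e\|_m^2\ge\langle x,e\rangle_m^2$. As $\langle x,e\rangle_m\ge1-q>0$, we obtain
$$\Lambda(z)\ge\tfrac{1-q}2\|z\|_m^2\qquad\text{for all }z.\tag{11}$$

Let $L_1=\Lambda^{**}$ be the convex envelope of $\Lambda$. It is finite and positively homogeneous of degree two. Suppose that $\ell\in\partial L_1(x)$, or equivalently $x\in\partial\Lambda^*(\ell)$. By (11), the maximum in $\Lambda^*(\ell)=\max_z[\ell^\top z-\Lambda(z)]$ can be restricted to a compact set, locally uniformly in $\ell$. By Danskin's theorem, $\partial\Lambda^*(\ell)$ is then the convex hull of the maximizers.

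If $z$ is a maximizer, (10) gives $\ell^\top u\le H(z,u)$ for all $u$, so $\ell\in B(z)$. The condition $\ell\in B(z)$ says that each $e_s(z)$ lies between $\ell_s/(\kappa m_s)$ and $\ell_s/m_s$. This is a convex condition on $z$, so it also holds at $x$. ∎

To obtain smoothness we need a strongly convex perturbation whose $s$-th partial derivative vanishes with $e_s$.

**Lemma 6.** (A compatible regularizer) *Let $\mathbf M\ge0$ have spectral radius less than one. There are a strongly convex function $R$, positively homogeneous of degree two, and a constant $C$ such that $|\ell_s|\le C|e_s(x)|$ for all $x$, all $s$ and all $\ell\in\partial R(x)$.*

*Proof.* We use induction on $|\mathcal S|$, starting from the zero function on the empty set. Principal submatrices $\mathbf M_{TT}$ also have spectral radius less than one. For $T\subsetneq\mathcal S$, let $R_T$ be the function given by the induction hypothesis for $\mathbf M_{TT}$.

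For $T\subseteq\mathcal S$, let $Q_Tx$ be the unique vector that agrees with $x$ outside $T$ and has $e_s(Q_Tx)=0$ for $s\in T$. The map $Q_T$ is linear and ignores the coordinates in $T$. The difference $z^T\doteq x-Q_Tx$ is supported on $T$, where it solves
$$(\mathbf I-\mathbf M_{TT})\,z^T=e(x)|_T.\tag{12}$$

Let $\beta^\top=\mathbf 1^\top(\mathbf I-\mathbf M)^{-1}$, and define the norm $N(x)=\sum_s\beta_s|e_s(x)|$. The inequality
$$|e_s(x)|-|e_s(Q_Tx)|\ge|z^T_s|-(\mathbf M|z^T|)_s$$
holds for $s\in T$ because $e_s(Q_Tx)=0$, and for $s\notin T$ because $z_s^T=0$. Summing against $\beta$ gives
$$N(Q_Tx)\le N(x)-\|z^T\|_1.\tag{13}$$
If $s\notin T$ and $e_s(x)=0$, then by (12) the vector $z^{T\cup\{s\}}$ is a linear function of $z^T$. So there is a constant $C_0\ge0$ such that, in all these cases,
$$N(Q_{T\cup\{s\}}x)\ge N(x)-C_0\|z^T\|_1.\tag{14}$$

Put $\tau_j=(2C_0+2)^{j-|\mathcal S|}$ for $0\le j\le|\mathcal S|$, and $N_T(x)=(1+\tau_{|T|})N(Q_Tx)$. We claim that
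$$N(x)=1,\quad s\notin T,\quad e_s(x)=0\quad\Longrightarrow\quad N_T(x)<\max_{T'\subsetneq\mathcal S}N_{T'}(x).\tag{15}$$
Let $j=|T|$. If $\|z^T\|_1\ge\tau_j$, then (13) gives $N_T(x)\le1-\tau_j^2<N_\emptyset(x)$. Otherwise (14) gives
$$N_{T\cup\{s\}}(x)\ge(1+\tau_{j+1})(1-C_0\tau_j)\ge1+\tau_{j+1}-2C_0\tau_j=1+2\tau_j>N_T(x).$$
Here $T\cup\{s\}\ne\mathcal S$, because $N_{\mathcal S}=0$. This proves (15).

Now define
$$F_T(x)\doteq N_T(x)^2+\varepsilon\big(\|Q_Tx\|_2^2+R_T(z^T)\big),\qquad R\doteq\max_{T\subsetneq\mathcal S}F_T .$$
Each $F_T$ is strongly convex and positively homogeneous of degree two, and hence so is $R$. Statement (15) consists of finitely many strict inequalities on compact sets. For small $\varepsilon>0$ it therefore remains true with $F$ in place of $N$ in its conclusion.

A subgradient of $R$ at $x$ is a convex combination of subgradients of the active functions, those with $F_T(x)=R(x)$. It remains to bound coordinate $s$ of a subgradient of an active $F_T$.

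- If $s\in T$, changing $x_s$ changes only $z_s^T$. The bound follows from the induction hypothesis and (12).
- If $s\notin T$, then $e_s$ has no zero on the compact set $\{N=1,\ F_T=R\}$. By homogeneity, $N(x)=O(|e_s(x)|)$ wherever $F_T$ is active. Subgradients of $F_T$ are $O(N(x))$, which gives the bound. ∎

**Proof of Theorem 1.** Consider the time reversal $\mathbf M^\dagger=\mathbf D_m^{-1}\mathbf M^\top\mathbf D_m$, and write $e^\dagger(z)=(\mathbf I-\mathbf M^\dagger)z$. This matrix is nonnegative and has the same $q$ and the same spectral radius as $\mathbf M$.

Apply Lemmas 5 and 6 to $\mathbf M^\dagger$, and let $L_2=L_1+(\varepsilon/C)R$ with $\varepsilon\in(0,1)$. Then $L_2$ is strongly convex and positively homogeneous of degree two. Each of its subgradients at $z$ has coordinates $m_s\lambda_se_s^\dagger(z)$ with $\lambda_s\in[1-\varepsilon,\ \kappa(q)+\varepsilon]$. Define
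$$L(x)\doteq(\kappa(q)+\varepsilon)\max_z\big[\langle e(x),z\rangle_m-L_2(z)\big].$$
The conjugate of a strongly convex function has a Lipschitz gradient. So $L$ is convex, has a Lipschitz gradient, and is positively homogeneous of degree two. If $z$ is the maximizer, then
$$\nabla L(x)=(\kappa(q)+\varepsilon)(\mathbf I-\mathbf M)^\top\mathbf D_mz=(\kappa(q)+\varepsilon)\,\mathbf D_m\,e^\dagger(z).$$
Optimality of $z$ means that $\mathbf D_me(x)\in\partial L_2(z)$, so $e_s(x)=\lambda_se_s^\dagger(z)$. Hence (3) holds with
$$h_s(x)=\frac{\kappa(q)+\varepsilon}{\lambda_s}\in\Big[1,\ \frac{\kappa(q)+\varepsilon}{1-\varepsilon}\Big].$$
For small $\varepsilon$ this interval lies in $[1,\kappa]$.

By (3), $L$ satisfies (10). The argument for (11) then gives the lower bound in (6). For the upper bound, Euler's identity gives
$$2L(x)=\sum_sm_sh_s(x)e_s(x)x_s\le\kappa\big(\|x\|_m^2+\langle|x|,\mathbf M|x|\rangle_m\big)\le\kappa(1+q)\|x\|_m^2 .\qquad∎$$

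## D Convergence and divergence

Since $(1+q)/(1-q)\le\sqrt\kappa$, the bounds (6) imply
$$L(x)\le L(x')\quad\Longrightarrow\quad\|x\|_m\le\kappa^{3/4}\|x'\|_m.\tag{16}$$

**Proof of Theorem 2.** (a) The field $\nabla J$ is locally Lipschitz, and along (4) we have $\frac d{dt}J=-\|\dot{\mathbf w}\|^2$. Thus $\int\|\dot{\mathbf w}\|^2dt\le J(\mathbf w(0))$, which rules out escape in finite time. The error bound follows from (16).

(b) Write $x_k=v_{\mathbf w_k}-v_\pi$, and let $C$ denote deterministic constants. We have $|\Delta_k|\le C(1+\|v_{\mathbf w_k}\|_\infty)$ and $h_s\le\kappa$, so
$$\|\mathbf w_{k+1}-\mathbf w_k\|\le C\alpha_k/G(\mathbf w_k).\tag{17}$$
After a deterministic time this is at most one. From then on $\|x_{k+1}-x_k\|\le C\alpha_k$, and $x_{k+1}-x_k$ differs from its linearization in $\mathbf w$ by at most $C\alpha_k^2$. The gradient of $L$ is Lipschitz, and $\|\nabla L\|\le C(1+L)$ by (3) and (6). Taking conditional expectations and using (3),
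$$\mathbb E[J(\mathbf w_{k+1})\mid\mathbf w_0,\dots,\mathbf w_k]\le(1+C\alpha_k^2)J(\mathbf w_k)+C\alpha_k^2-\frac{\alpha_k}{\nu(\mathbf w_k)}\|\nabla J(\mathbf w_k)\|^2 .$$
The theorem of Robbins and Siegmund (1971) states that a nonnegative process satisfying such an inequality, with summable perturbations, converges almost surely, and that the subtracted terms are almost surely summable. So $J(\mathbf w_k)$ converges, and the values are bounded by (6).

On the event $\sup_kG(\mathbf w_k)<\infty$, the normalizer $\nu(\mathbf w_k)$ is bounded. With $g_k=\|\nabla J(\mathbf w_k)\|$ we get $\sum_k\alpha_kg_k^2<\infty$, and hence $\liminf_k g_k=0$. On this event we also have $|g_{k+1}-g_k|\le C'\alpha_k$ for large $k$, with $C'$ finite. Each sufficiently late passage of $g_k$ from below $\varepsilon$ to above $2\varepsilon$ therefore adds at least $\varepsilon^3/(2C')$ to $\sum_k\alpha_kg_k^2$. There are finitely many such passages, so $g_k\to0$. ∎

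**Proof of Proposition 2.** Let $x=v_{\mathbf w}-v_\pi$. If $\nabla J(\mathbf w)=0$, then $\nabla L(x)$ is orthogonal to every vector $\mathbf u^\top\nabla v_{\mathbf w}$. Convexity gives $L(x)\le L(x+\mathbf u^\top\nabla v_{\mathbf w})$, and (16) gives the first claim. The second follows directly from (16). ∎

**Proof of Theorem 3.** We use MDPs with one action for each state, where action $a$ leads to state $a$ with reward zero. Any transition matrix is then induced by some policy, and $v_\pi=0$.

*Step 1: a loop of negative cost.* Let $p>\max(n,2)$ be prime. Let $\pi$ rotate $\mathbb Z/p\mathbb Z$ by the inverse of $n$ modulo $p$, so that $(\mathbf Mx)_s=\bar\gamma x_{s+1}$. For a distribution $d$ on the ring, put $m^\top=d^\top(\mathbf I-\mathbf M)^{-1}$.

By Section 3.3, there is a loop of negative cost when $p$ is large and $d$ is the point mass at $0$. By continuity, the cost remains negative for a nearby $d$ of full support. If $\kappa<\kappa(\bar\gamma)$, we may instead take $d$ uniform.

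The Fejér means of this loop converge to it uniformly, and their derivatives converge in $L^1$. Their costs therefore converge. So some trigonometric polynomial $z$ of period one has $\int_0^1H(z,\dot z)\,dt<0$.

*Step 2: negative cost at every instant.* Take $K$ disjoint copies of the ring, each with data distribution $d/K$, and let $Z(t)=(z(t+j/K))_{j=0}^{K-1}$. In the combined system, $H(Z(t),\dot Z(t))$ is a Riemann sum for the integral in Step 1. It converges to that integral uniformly in $t$. For large $K$ there is thus $\eta>0$ with
$$H(Z(t),\dot Z(t))<-2\eta\qquad\text{for all }t.\tag{18}$$

In the off-policy case, let $\mu$ draw the next state from the combined data distribution, independently of the current state. Assumption 1 holds, and the weights used in (18) are exactly $d_\mu f$, by (2).

In the on-policy case, let both policies follow the rotation with probability $1-\zeta$ and jump to a uniform state otherwise. This chain is ergodic and doubly stochastic, so $d_\mu f$ equals the uniform weights used in (18). The matrix $\mathbf M$ depends continuously on $\zeta$, so (18) persists for small $\zeta>0$.

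*Step 3: the approximator.* Let $v_w=wZ(w)$. This family is analytic and $v_0=v_\pi$. By (18), the periodic function $Z$ never vanishes, so $\|v_w\|_\infty\to\infty$. For $w>0$ and any $h\in[1,\kappa]^{\mathcal S}$,
$$\dot w=-\sum_sm_sh_s\,e_s(v_w)\,\partial_wv_w(s)\ \ge\ -H(v_w,\partial_wv_w)=-w^2H\big(Z(w),\ \dot Z(w)+Z(w)/w\big).$$
By (18) and uniform continuity, the right side is at least $\eta$ for all $w$ beyond some $\bar w\ge1$. This proves (a).

*Step 4: the sampled update.* Decompose $w_k-w_0$ into its accumulated conditional mean increments and a martingale $Y_k$. The bound (17) holds for every admissible choice of $h$, with $C$ independent of $w_0$. So $\mathbb E\,Y_k^2\le C^2\sum_j\alpha_j^2$, and $Y_k$ converges almost surely. For $w_0>\bar w$, the maximal inequality gives $\sup_k|Y_k|\le w_0-\bar w$ with probability at least
$$1-\frac{C^2\sum_j\alpha_j^2}{(w_0-\bar w)^2}.$$
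On this event, induction and (a) show that $w_k\ge\bar w$ for all $k$, and that each mean increment is at least $\eta\alpha_k/\nu(w_k)$. Hence $w_k$ has a limit in $[\bar w,\infty]$. A finite limit would keep $\nu(w_k)$ bounded, contradicting $\sum_k\alpha_k=\infty$. This proves (b). ∎
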